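# SHARP THRESHOLDS FOR DOMINANT-SUPPORT PRESERVATION UNDER RANDOM GAUSSIAN ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing the columns of a coherent sensing matrix is useful for support screening only if the support can still be read from the transformed signal. For the mixer $Q=I+S$, with $S$ skew-symmetric Gaussian of entry variance $\epsilon$, the existing guarantee is a sufficient condition for one fixed $s$-sparse signal in $\mathbb R^n$. It requires $\epsilon=O(1/(s\log n))$. We compute the law of $Q^{-1}x$ in closed form and determine the critical variance, including its constant, for arbitrary amplitudes. For comparable amplitudes and $s\le n/\log n$, it has order $n/(s\log n)^2$, so the off-diagonal entries may even exceed the diagonal. We also allow the signal to depend on the mixer and find the sharp threshold for preserving all signals at once, for every $s=o(n)$. A finite-dimensional bound improves the earlier condition at all parameter values with $n\ge5$.

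## 1 INTRODUCTION

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from noisy observations of $Ax$, where $A$ has fewer rows than columns. Coherence-based guarantees break down when columns of $A$ are nearly parallel. Anonymous (2027) proposed writing
$$Ax=(AQ)z,\qquad z=Q^{-1}x,$$
with a random mixer called DogRot, and reading the support of $x$ from the largest coordinates of an estimate of $z$.

The central guarantee for this procedure is their Theorem 3.7. It says that the largest coordinates of $z$ lie on the support of $x$ when the mixing is weak enough. It does not show whether weak mixing is necessary, and it requires $x$ to be independent of $Q$.

This paper settles both points. Theorem 3.1 gives the exact distribution of $z$. Theorem 3.3 gives the sharp threshold for a fixed signal. For equal amplitudes and $s\le n/\log n$, it exceeds the earlier admissible variance by a factor of order $n/(s\log n)$. Theorem 3.4 is a finite-dimensional version that includes estimation error. Theorem 3.5 gives the sharp threshold when the signal is chosen after the mixer.

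## 2 BACKGROUND: SUPPORT PRESERVATION UNDER COLUMN MIXING

This section fixes the model and reviews the closest results.

### 2.1 The Mixer and Its Noise Level

Let $n\ge5$ and $\epsilon>0$. The matrix $S\in\mathbb R^{n\times n}$ is skew-symmetric, with independent $\mathcal N(0,\epsilon)$ entries below the diagonal. Put $Q=I+S$ and $R=Q^{-1}$. The law of $R$ is invariant under transposition and orthogonal conjugation.

**Definition 2.1 (Preserved Signal).** Let $x$ have support $\mathcal S$ of size $1\le s<n$, and let $x_{\min}=\min_{i\in\mathcal S}|x_i|$. We call $x$ *preserved* if
$$\min_{i\in\mathcal S}|(Rx)_i|>\max_{j\notin\mathcal S}|(Rx)_j|.$$
We call $x$ *flat* if its nonzero entries have equal magnitude.

All our thresholds involve the *noise level* $\sigma>0$ defined by
$$\epsilon=\sigma^2+(n-4)\sigma^4. \tag{1}$$
Thus $\sigma^2\sim\epsilon$ when $n\epsilon\to0$, and $\sigma^2\sim\sqrt{\epsilon/n}$ when $n\epsilon\to\infty$.

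We write $\Phi$ for the standard normal distribution function. Norms without subscripts are Euclidean or spectral. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.2 Prior Work

Anonymous (2027, Theorem 3.7 and Corollary 3.8) set
$$\Gamma_\delta=\epsilon\left[n-1+2\sqrt{(n-1)\log(2/\delta)}+2\log(2/\delta)\right].$$
For fixed $x$, they prove that with probability at least $1-\delta$, any estimate within $\eta$ of $Rx$ in $\ell_\infty$ identifies $\mathcal S$, provided
$$x_{\min}>2\|x\|\sqrt{\frac{2\Gamma_\delta\log(4n/\delta)}{n-2}}+2(1+\Gamma_\delta)\eta. \tag{2}$$
This forces $\epsilon<1/(8s\log n)$. Their proof shows that the leakage has a uniform direction, a fact we also use, but bounds its size only from above. Feng (2026) applies the mixer to MRI and restates support preservation without a threshold.

Several random matrix results are related. The recursion in Appendix A is the continued fraction of the tridiagonal model of Dumitriu & Forrester (2009). Dyson (1953) solved its counterpart with identically distributed gamma variables. Explicit limiting laws for resolvent entries in the classical ensembles appear in Fyodorov & Savin (2004).

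Isotropic local laws for Wigner matrices (Knowles & Yin, 2013; Bloemendal et al., 2014) suggest the scale $\sigma$ up to factors $n^{o(1)}$. They are upper bounds without sharp constants, so they do not determine a threshold. Bizeul & Najim (2019) and Clenet et al. (2022) find sharp thresholds for positivity of the solution of a random linear system with an all-ones right side. Those transitions occur at the perturbative scale $n\epsilon\asymp1/\log n$, whereas ours extend to $n\epsilon\asymp n^2/\log^2n$.

The expression $\sqrt{2\log(n-s)}+\sqrt{2\log s}$ below is the familiar selection boundary in Gaussian noise (Butucea et al., 2018). Our converse for bounded sparsity uses the second-moment covering method of information theory (El Gamal & Kim, 2011).

## 3 SHARP SUPPORT PRESERVATION FOR DOGROT

We first describe the inverse exactly, then treat fixed signals, and finally treat all signals simultaneously.

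### 3.1 Exact Law of the Inverse Action

Define $D_0=D_1=1$ and $D_m=D_{m-1}+\epsilon(m-1)D_{m-2}$.

**Theorem 3.1 (Exact law).** *For every fixed unit vector $v$,*
$$Rv\overset d=\frac{\Lambda(\Lambda v+g)}{\Lambda^2+\|g\|^2}, \tag{3}$$
*where $g\sim\mathcal N(0,I-vv^T)$, and $\Lambda$ is independent of $g$ with density*
$$p(\lambda)\propto\Big(1-\frac1{\epsilon\lambda^2}\Big)^{(n-4)/2}\Big(\epsilon D_{n-3}+\frac{D_{n-2}-D_{n-3}}{\lambda^2}\Big)e^{-\lambda^2/2},\qquad\lambda>\epsilon^{-1/2}. \tag{4}$$

The ranking of the coordinates is therefore that of a signal of strength $\Lambda$ in Gaussian noise. This strength equals $1/\sigma+O_P(1)$, uniformly in $n$ and $\epsilon$.

**Lemma 3.2 (Concentration of the signal strength).** *For $t\ge0$,*
$$\Pr\{\Lambda\ge\sigma^{-1}+t\}\le e^{-t^2/2},\qquad \Pr\{\Lambda\le\sigma^{-1}-1-t\}\le e^{-2t^2},$$
$$\mathbb Ee^{-t\Lambda^2/2}\le\exp\Big(\frac t2-\frac{\sqrt{1+t}-1}{\sigma^2}\Big). \tag{5}$$

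Both results are proved in Appendix A.

### 3.2 Preserving the Support of a Fixed Signal

For $n-s\ge2$, let $\lambda_x>0$ be the unique solution of
$$\sum_{i\in\mathcal S}\Phi\Big(\sqrt{2\log(n-s)}-\lambda_x\frac{|x_i|}{\|x\|}\Big)=\frac12,$$
and put $\epsilon_c(x)=\lambda_x^{-2}+(n-4)\lambda_x^{-4}$.

**Theorem 3.3 (Sharp threshold for a fixed signal).** *Fix $\kappa\in(0,1)$. Let $x=x_n$ be any deterministic signals with $n-s\to\infty$, and let $\epsilon=\epsilon_n$.*

1. *If $\epsilon\le(1-\kappa)\epsilon_c(x)$, then w.h.p. $x$ is preserved.*
2. *If $\epsilon\ge(1+\kappa)\epsilon_c(x)$, then w.h.p. $x$ is not preserved.*

For a flat signal,
$$\lambda_x\sim\sqrt s\,\big(\sqrt{2\log(n-s)}+\sqrt{2\log s}\big).$$
In particular, if $s=n^{\alpha+o(1)}$ with $0\le\alpha<1$, then
$$\epsilon_c(x)\sim\frac{n}{4(1+\sqrt\alpha)^4s^2\log^2n}.$$
This tends to infinity when $s=o(\sqrt n/\log n)$. Diagonal dominance is thus unnecessary for support preservation, even in the entrywise sense.

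For a finite-dimensional statement, let $0<\delta<1$ and define
$$\lambda_\delta=\max\Big\{\epsilon^{-1/2},\ \sigma^{-1}-1-\sqrt{\tfrac12\log\tfrac4\delta}\Big\},\qquad K_\delta=\sqrt{2\log\tfrac{8(n-s)}\delta}+\sqrt{2\log\tfrac{4s}\delta}.$$

**Theorem 3.4 (Finite-dimensional screening).** *Let $x$ be fixed, let $\eta\ge0$, and suppose*
$$x_{\min}>\frac{K_\delta}{\lambda_\delta}\|x\|+2\Big(1+\frac{\Gamma_\delta}{\epsilon\lambda_\delta^2}\Big)\eta. \tag{6}$$
*With probability at least $1-\delta$, every $\hat z$ with $\|\hat z-Rx\|_\infty\le\eta$ has its $s$ largest magnitudes on $\mathcal S$. The right side of (6) is strictly smaller than that of (2) for all parameter values.*

The proofs are in Appendix B.

### 3.3 Preserving All Supports at Once

A mixer is normally drawn once and reused, so a guarantee covering every signal is desirable. For $0<\rho\le s^{-1/2}$, with $\rho=1$ when $s=1$, let
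$$\mathcal X_{s,\rho}=\{x:\ \|x\|_0=s,\ x_{\min}\ge\rho\|x\|\}.$$
Define
$$q=(1-\rho^2/2)^{-1/2},\qquad L=(s+1)\log(n/s),\qquad \epsilon_u=\frac{q-1}L+(n-4)\Big(\frac{q-1}L\Big)^2.$$

**Theorem 3.5 (Sharp uniform threshold).** *For every $\alpha\in(0,1)$,*
$$\Pr\{\text{some }x\in\mathcal X_{s,\rho}\text{ is not preserved}\}\le4n^2\binom n{s-1}(1-\alpha)^{-s/2}e^{-\alpha(q-1)/\sigma^2}. \tag{7}$$
*Moreover, fix $\kappa\in(0,1)$ and let $s,\rho,\epsilon$ depend on $n$, with $s=o(n)$.*

1. *If $\epsilon\le(1-\kappa)\epsilon_u$, then w.h.p. every member of $\mathcal X_{s,\rho}$ is preserved.*
2. *If $\epsilon\ge(1+\kappa)\epsilon_u$, then w.h.p. some member is not preserved.*

The proof occupies Appendices C and D. When $\rho\to0$, the boundary is $\rho\sim2\sigma\sqrt L$. When $\rho$ stays bounded away from zero, the fluctuations of $\Lambda$ change the leading constant. For $s=1$, the boundary is $2\sigma^2\log n=\sqrt2-1$. Treating $\Lambda$ as constant would incorrectly give $1/2$ on the right.

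## 4 COMPARISON OF THE GUARANTEES

Table 1 gives the largest admissible sparsity of flat signals, up to factors $1+o(1)$. Its entries follow from (1), (2), and Theorems 3.3 and 3.5.

**Table 1:** Admissible sparsity. Here $\gamma>0$ and $\delta$ are fixed, and $\theta=(\sqrt{1+4\gamma}-1)/2<\gamma$.

| Variance | Earlier condition (2) | One signal (sharp) | All signals (sharp) |
|---|---|---|---|
| $\epsilon=\gamma/n$ | $n/(8\gamma\log n)$ | $n/(8\theta\log n)$ | $\sqrt{n/(2\theta\log n)}$ |
| $\epsilon=n^{-1/2}$ | $\sqrt n/(8\log n)$ | $(14-8\sqrt3)\,n^{3/4}/\log n$ | $n^{3/8}/\sqrt{2.5\log n}$ |
| $\epsilon=1$ | none | $(3-2\sqrt2)\sqrt n/\log n$ | $n^{1/4}/\sqrt{3\log n}$ |

The last row is relevant to decorrelation. For unit-norm columns, Anonymous (2027, Eq. 9) show that mixing multiplies the expected off-diagonal Gram entries by $1-\epsilon$. At $\epsilon=1$ these expectations vanish for every $A$, yet supports of polynomial size are still preserved.

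The gain is also visible in their numerical example, with $n=6552$, $\epsilon=0.000625$ and $\delta=0.05$. For $\eta=0$, condition (2) covers flat signals with $s\le14$. Condition (6) covers $s\le44$, since $\lambda_\delta\approx61.82$ and $K_\delta\approx9.306$ at $s=44$. The coefficient of $\eta$ falls from about $10.6$ to $5.6$. These values are evaluations of the formulas, not simulations.

## 5 CONCLUSION

The inverse of DogRot ranks coordinates as Gaussian noise of level approximately $\sigma$ would. Under strong mixing, this level grows only as the fourth root of the entry variance. We obtained matching sufficient and necessary conditions for one signal and for all signals. Like the theorem they improve, these results concern the exact transformed vector. They do not bound the error $\eta$ of a particular solver.

## A THE EXACT LAW AND ITS TAILS

### A.1 Proof of Theorem 3.1

By invariance, take $v=e_1$. Write
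$$S=\begin{pmatrix}0&-c^T\\c&S'\end{pmatrix},\qquad w=-(I+S')^{-1}c.$$
Skew symmetry gives $-c^Tw=\|w\|^2$. Hence
$$Re_1=\frac{(1,w)}{1+\|w\|^2},$$
and $w$ is rotationally invariant in $\mathbb R^{n-1}$.

Let $\Theta_n=\|w\|^2=c^T(I+S')^{-1}c$, and let $\Theta_1=0$. Conditionally on $c$, the variable $\Theta_n/\|c\|^2$ has the law of a diagonal entry of $(I+S')^{-1}$. Therefore
$$\Theta_n\overset d=\frac{\epsilon\chi^2_{n-1}}{1+\Theta_{n-1}},$$
with independent numerator and denominator. It follows that $(0,w)\overset d=g/\Lambda$, where $\Lambda^2=(1+\Theta_{n-1})/\epsilon$ is independent of $g$. This proves (3).

We claim that for $m\ge2$, the density of $\Theta_m$ is
$$f_m(u)\propto u^{(m-3)/2}(1+u)^{-m/2}(D_{m-1}+D_{m-2}u)e^{-u/(2\epsilon)}.$$
For $m=2$, this is the density of $\epsilon\chi_1^2$. If it holds for $m$, the recursion gives
$$\begin{aligned}
f_{m+1}(u)&\propto u^{(m-2)/2}e^{-u/(2\epsilon)}\int_0^\infty t^{(m-3)/2}(D_{m-1}+D_{m-2}t)e^{-(1+u)t/(2\epsilon)}\,dt\\
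&\propto u^{(m-2)/2}e^{-u/(2\epsilon)}(1+u)^{-(m-1)/2}\Big(D_{m-1}+\frac{\epsilon(m-1)D_{m-2}}{1+u}\Big).
\end{aligned}$$
The last bracket equals $(D_m+D_{m-1}u)/(1+u)$, which completes the induction. Substituting $m=n-1$ and $u=\epsilon\lambda^2-1$ yields (4). ∎

### A.2 Proof of Lemma 3.2

Since $D_{n-2}\ge D_{n-3}$,
$$\frac{p'(\lambda)}{p(\lambda)}=-\lambda+\frac{n-4}{\lambda(\epsilon\lambda^2-1)}-\frac{\omega(\lambda)}\lambda,\qquad0\le\omega(\lambda)\le2.$$
Put $\lambda_*=1/\sigma$. By (1), $\lambda_*^2(\epsilon\lambda_*^2-1)=n-4$.

For $\lambda\ge\lambda_*$, we have $p'/p\le\lambda_*-\lambda$, and so $p(\lambda+t)\le e^{-t^2/2}p(\lambda)$. Integrating over $\lambda\ge\lambda_*$ proves the upper tail.

For $b\ge1$, let $p_b$ be the density proportional to $p(\lambda)e^{-(b^2-1)\lambda^2/2}$, and let $m$ be its second moment. Because $n\ge5$, it vanishes at both endpoints, so $\int(\lambda p_b)'=0$. This identity and Jensen's inequality give
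$$b^2m+1\ge\mathbb E_{p_b}\frac{n-4}{\epsilon\Lambda^2-1}\ge\frac{n-4}{\epsilon m-1}.$$
With $M=b(m+1)$, we obtain
$$M(\epsilon M-1)\ge b^2(m+1)(\epsilon m-1)\ge n-4.$$
Thus $M\ge\lambda_*^2$, and
$$-\frac d{db}\log\mathbb Ee^{-(b^2-1)\Lambda^2/2}=bm\ge\lambda_*^2-b.$$
Integrating from $1$ to $\sqrt{1+t}$ proves (5).

Finally, put $y=\lambda_*-t$. The lower tail is trivial if $y\le1$. Otherwise, $\Lambda\le y-1$ implies $\Lambda^2+1\le y^2$. Markov's inequality and (5), with $b=\lambda_*^2/y^2$, bound this probability by
$$\exp\Big(\frac{(b^2-1)y^2}2-(b-1)\lambda_*^2\Big)=\exp\Big(-\frac{(\lambda_*^2-y^2)^2}{2y^2}\Big)\le e^{-2t^2}.\qquad∎$$

## B FIXED-SIGNAL ANALYSIS

We use the elementary inequality
$$\Phi(-w-t)\le e^{-t^2/2}\Phi(-w),\qquad w,t\ge0. \tag{8}$$
We also use a consequence of (1): multiplying $\sigma$ by $t$ multiplies $\epsilon$ by a number between $t^2$ and $t^4$. A fixed relative gap in $\epsilon$ therefore gives a fixed relative gap in $\sigma$.

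### B.1 Proof of Theorem 3.3

Let $v=x/\|x\|$. By sign symmetry, assume $v_i>0$ on $\mathcal S$. Put $\ell=\sqrt{2\log(n-s)}\to\infty$ and $w_i=\lambda_xv_i-\ell$. Then $\sum_i\Phi(-w_i)=1/2$, so every $w_i\ge0$.

Write $g=\xi-(\xi^Tv)v$ with $\xi\sim\mathcal N(0,I)$. Lemma 3.2 gives
$$\Lambda v+g=v/\sigma+\xi+O_P(1)\,v.$$
The largest inactive magnitude is $(1+o_P(1))\ell$. The smallest active magnitude is $Y+O_P(1)$, where
$$Y=\min_{i\in\mathcal S}|m_i+\xi_i|,\qquad m_i=v_i/\sigma.$$

In case 1, there is a fixed $c>0$ with $1/\sigma\ge(1+2c)\lambda_x$. Hence $m_i-(1+c)\ell\ge w_i+c\ell$. By (8),
$$\Pr\{Y\le(1+c)\ell\}\le\sum_i\Phi(-w_i-c\ell)\le\tfrac12e^{-c^2\ell^2/2}\to0.$$
Thus $x$ is preserved w.h.p.

In case 2, there is a fixed $c\in(0,1/2)$ with $1/\sigma\le(1-2c)\lambda_x$. Put $B=(1-c)\ell$, so that $B-m_i\ge c\ell-w_i$. By (8),
$$\pi_i:=\Pr\{|m_i+\xi_i|\le B\}=\Phi(B-m_i)-\Phi(-B-m_i)\ge(1-e^{-B^2/2})\Phi(c\ell-w_i).$$
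If some $w_i\le c\ell/2$, then $\max_i\pi_i\ge1-o(1)$. Otherwise, (8) gives $\Phi(c\ell-w_i)\ge e^{c^2\ell^2/8}\Phi(-w_i)$ for all $i$, so $\sum_i\pi_i\to\infty$. In either case,
$$\Pr\{Y>B\}=\prod_i(1-\pi_i)\to0.$$
Thus w.h.p. $x$ is not preserved. ∎

### B.2 Proof of Theorem 3.4

By (3), we may write $Rx=a(x+\|x\|g/\Lambda)$, with $a^{-1}=1+\|g\|^2/\Lambda^2$. Consider the following events.

- $\Lambda\ge\lambda_\delta$. This fails with probability at most $\delta/4$, by Lemma 3.2 and the support of (4).
- $\|g\|^2\le\Gamma_\delta/\epsilon$. This fails with probability at most $\delta/2$, by the bound $\Pr\{\chi_d^2\ge d+2\sqrt{dt}+2t\}\le e^{-t}$ (Laurent & Massart, 2000).
- $|g_j|\le\sqrt{2\log(8(n-s)/\delta)}$ for all $j\notin\mathcal S$. This fails with probability at most $\delta/8$, by (8).
- $\operatorname{sgn}(x_i)g_i\ge-\sqrt{2\log(4s/\delta)}$ for all $i\in\mathcal S$. This also fails with probability at most $\delta/8$.

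On their intersection, $a^{-1}\le1+\Gamma_\delta/(\epsilon\lambda_\delta^2)$, and
$$\min_{\mathcal S}|\hat z_i|-\max_{\mathcal S^c}|\hat z_j|\ge a\big(x_{\min}-K_\delta\|x\|/\lambda_\delta\big)-2\eta>0.$$

For the comparison with (2), use $\epsilon\lambda_\delta^2\ge1$, $\Gamma_\delta>\epsilon(n-2)$, and
$$K_\delta\le2\sqrt{\log(32s(n-s)/\delta^2)}<2\sqrt{2\log(4n/\delta)}.\qquad∎$$

## C UNIFORM SUPPORT ANALYSIS

Throughout this appendix and the next, put
$$h=\sqrt{q^2-1}=q\rho/\sqrt2\le1.$$

### C.1 Proof of (7) and Sufficiency in Theorem 3.5

Suppose a unit vector $x\in\mathcal X_{s,\rho}$ is not preserved. Choose $i\in\mathcal S$ and $j\notin\mathcal S$ with $|(Rx)_j|\ge|(Rx)_i|$. For a suitable sign, the vector
$$d=\big(\pm e_j-\operatorname{sgn}(x_i)e_i\big)/\sqrt2$$
satisfies $d^TRx\ge0$ and $d^Tx=-|x_i|/\sqrt2$. There are at most $2n^2\binom n{s-1}$ choices of $d$ and $T=\mathcal S\cup\{j\}$.

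Fix such a choice. By Theorem 3.1 applied to $R^T$, we may represent $R^Td$ as a positive multiple of $\Lambda d+g$. Let $\Pi$ project onto the $s$-dimensional space $\mathbb R^T\cap d^\perp$. Any corresponding $x$ satisfies
$$\Lambda|x_i|/\sqrt2\le g^Tx\le\|\Pi g\|\sqrt{1-x_i^2/2}.$$
Since $|x_i|\ge\rho$, this implies $\|\Pi g\|^2\ge h^2\Lambda^2$, an event that does not depend on $x$. By independence and (5), its probability is at most
$$(1-\alpha)^{-s/2}\,\mathbb Ee^{-\alpha h^2\Lambda^2/2}\le(1-\alpha)^{-s/2}e^{1/2}e^{-\alpha(q-1)/\sigma^2}.$$
Here we used $\sqrt{1+\alpha h^2}-1\ge\alpha(q-1)$, which follows from concavity. A union bound proves (7).

For $s=o(n)$, we have $\log\big(n^2\binom n{s-1}\big)\le L+O(s)$ and $s=o(L)$. In case 1 of the theorem, $(q-1)/\sigma^2\ge(1+c)L$ for a fixed $c>0$. Choosing a fixed $\alpha$ with $\alpha(1+c)>1$ makes (7) tend to zero. ∎

### C.2 A Deterministic Obstruction

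In case 2 of the theorem, after decreasing $\kappa$, we have
$$\sigma^2L\ge(1+\kappa)(q-1). \tag{9}$$
Since $q-1\ge\rho^2/4$, this implies
$$\rho/\sqrt2\le\sigma\sqrt{2L/(1+\kappa)}. \tag{10}$$

**Lemma C.1.** *Let $s\ge2$, $i\ne j$, and $d=(e_j-e_i)/\sqrt2$. Let $y$ be a flat unit vector with $s-1$ nonzero entries and $y_i=y_j=0$. If*
$$\sqrt{1-\rho^2}\,d^TRy>\rho\max\{|d^TRe_i|,|d^TRe_j|\},$$
*then some member of $\mathcal X_{s,\rho}$ is not preserved.*

*Proof.* The four signals $\sqrt{1-\rho^2}\,y\pm\rho e_i$ and $\sqrt{1-\rho^2}\,y\pm\rho e_j$ belong to $\mathcal X_{s,\rho}$. Each has an image $z$ under $R$ with $z_j>z_i$.

If the first two are preserved, both satisfy $z_i+z_j<0$. Averaging gives $(Ry)_i+(Ry)_j<0$. If the last two are preserved, both satisfy $z_i+z_j>0$, and averaging gives the opposite inequality. ∎

### C.3 Necessity for Growing Sparsity

By passing to subsequences, it suffices to treat $s\to\infty$ and constant $s$. The second case is in Appendix D.

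Suppose $s\to\infty$, so $\rho\to0$. Take $d=(e_2-e_1)/\sqrt2$, and represent $R^Td$ as a positive multiple of $\Lambda d+g$. The variables $g_3,\dots,g_n$ are independent standard Gaussians. Since $s=o(n)$, their $s-1$ largest magnitudes all exceed $(1-o_P(1))\sqrt{2\log(n/s)}$.

Let $y$ be the flat unit vector on these coordinates, with matching signs. Then
$$(\Lambda d+g)^Ty\ge(1-o_P(1))\sqrt{2L}.$$
By Lemma 3.2 and (10),
$$\rho\max_{l=1,2}|(\Lambda d+g)_l|\le\sqrt{2L/(1+\kappa)}+O_P(1).$$
Lemma C.1 therefore applies w.h.p. ∎

## D NECESSITY FOR BOUNDED SPARSITY

Let $s$ be constant, and put $k=s+1$ and $\zeta=\sigma\sqrt{\log n}$. Then $L\le k\log n$ and $L\sim k\log n$. Along a further subsequence, $\zeta$ converges in $[0,\infty]$.

If $\zeta\to\infty$, a fixed flat signal fails by Theorem 3.3, because its $\lambda_x$ has order $\sqrt{\log n}$. We therefore assume $\zeta=O(1)$.

The plan is to approximate a large block of $R$ by bilinear forms in independent Gaussian vectors. A second-moment argument then finds $k$ indices that support a failure.

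### D.1 Gaussian Approximation

Put $a_*=(1+n\sigma^2)^{-1}$ and $E=R/a_*-I$.

**Lemma D.1.** *For fixed unit vectors $u,v$, we have $|u^TEv|\le C\zeta$ with probability $1-O(n^{-3})$, uniformly in $u,v$. If $\zeta\to0$, then also $\|E\|_F^2\ge(1-o_P(1))n^2\sigma^2$.*

*Proof.* By (3),
$$Ev\overset d=\frac{(n\sigma^2\Lambda^2-\|g\|^2)v+(1+n\sigma^2)\Lambda g}{\Lambda^2+\|g\|^2}.$$
With the stated probability, $|\Lambda-\sigma^{-1}|$, $\big|\|g\|-\sqrt n\big|$ and $|u^Tg|$ are all $O(\sqrt{\log n})$. The denominator is then $(1+o(1))(\sigma^{-2}+n)$.

In the numerator, the coefficient of $v$ is $O(n\zeta+\sqrt{n\log n})=O(\zeta(\sigma^{-2}+n))$. The second term contributes $O(\sigma^2\Lambda|u^Tg|)=O(\zeta)$ to $u^TEv$. This proves the first claim.

If $\zeta\to0$, the part of $Ev$ orthogonal to $v$ has norm $(1+o(1))\sigma\sqrt n$ on this event. Applying this to all coordinate vectors proves the second claim. ∎

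By invariance, write $S=O^TS_0O$, where $S_0$ is the real block-diagonal form and $O$ is an independent Haar orthogonal matrix. Define $R_0=(I+S_0)^{-1}$ and $E_0=R_0/a_*-I$. Let $N=\lfloor n/\log n\rfloor$.

**Lemma D.2.** *There are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{kN}\in\mathbb R^n$, independent of $S_0$, such that*
$$\max_{i,j\le kN}\big|E_{ij}-\gamma_i^TE_0\gamma_j/n\big|=o_P(\zeta).$$

*Proof.* Let $U$ consist of the first $kN$ columns of $O$. Independently, draw $P$ with the law of $(G^TG/n)^{1/2}$, where $G$ is an $n\times kN$ standard Gaussian matrix. By the polar decomposition, $\sqrt n\,UP$ is standard Gaussian. Call its columns $\gamma_i$.

The singular values of $G$ lie within $\sqrt{kN}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence $\|P-I\|=o_P(1)$.

Let $E'=U^TE_0U$ be the leading block of $E$. The error at $(i,j)$ is, up to sign,
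$$((P-I)e_i)^TE'Pe_j+e_i^TE'(P-I)e_j.$$
Since $P$ is independent of $E$, Lemma D.1 applies conditionally to these $O(n^2)$ pairs of vectors. It bounds all the errors by $C\zeta\|P-I\|(1+\|P\|)$ w.h.p. ∎

### D.2 A Covering Argument

Split the vectors $\gamma_i$ into $k$ lists of size $N$. A *tuple* takes one vector from each list.

**Lemma D.3.** *Let $\nu$ be a law on tuples, with density $f$ and marginal densities $f_J$ relative to the standard Gaussian laws. Suppose an event $\mathcal E$ satisfies*
$$\nu\big(\mathcal E\cap\{f_J\le\delta N^{|J|}\text{ for all }\emptyset\ne J\subseteq[k]\}\big)\ge1-\delta.$$
*Then some tuple lies in $\mathcal E$ with probability at least $(1-\delta)^2/(1+2^k\delta)$.*

*Proof.* Let $\tilde f$ be $f$ times the indicator of the displayed event, and let $Z$ be its sum over all tuples. Then $\mathbb EZ\ge(1-\delta)N^k$.

For nonempty $J$, its marginal satisfies $\tilde f_J\le f_J\mathbf 1\{f_J\le\delta N^{|J|}\}$. Two tuples that agree exactly on $J$ therefore contribute $\mathbb E\tilde f_J^2\le\delta N^{|J|}$ to $\mathbb EZ^2$. There are at most $N^{2k-|J|}$ such pairs. Disjoint pairs contribute at most $N^{2k}$ in total. The claim follows from $\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

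We now condition on $S_0$ and specify $\nu$. Identify each of its $\lfloor n/2\rfloor$ invariant planes with $\mathbb C$. On plane $p$, the matrix $R_0$ multiplies by
$$r_p=(1+\mathrm i\omega_p)^{-1},\qquad \operatorname{Re}r_p=|r_p|^2\le1.$$
Write the components of a tuple in that plane as $\sqrt2\,\xi_p$, where $\xi_p\in\mathbb C^k$. Under the standard law, $\xi_p$ is circular complex Gaussian with covariance $I$.

Given Hermitian matrices $C_p$ with $\|C_p\|\le0.8$, let $\nu$ make the $\xi_p$ independent circular Gaussians with covariances $I+C_p$. If $n$ is odd, leave the remaining real coordinate unchanged.

Write $C_{p,J}$ for a principal submatrix, and put
$$\phi(C)=\operatorname{tr}C-\log\det(I+C).$$
Under $\nu$, the variable $\log f_J$ has mean $\sum_p\phi(C_{p,J})$ and variance $\sum_p\|C_{p,J}\|_F^2$. Suppose that, for a fixed $c>0$,
$$\sum_p\|C_p\|_F^2=O(\log n),\qquad\sum_p\phi(C_{p,J})\le(|J|-c)\log n\quad(J\ne\emptyset). \tag{11}$$
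Chebyshev's inequality and Lemma D.3 then show that *any event with $\nu$-probability tending to one is realized by some tuple w.h.p.*

We will also use the following moment calculation. Let a block-diagonal matrix $M$ multiply plane $p$ by $m_p$. For a tuple $(\gamma'_1,\dots,\gamma'_k)$, put $\mathcal M_{ij}=\gamma_i'^TM\gamma'_j$. For real unit vectors $u,w\in\mathbb R^k$, independence across planes gives, under $\nu$,
$$u^T\mathcal Mw=2\sum_p\operatorname{Re}\big(m_p\,w^T(I+C_p)u\big)+O_P(\|M\|_F). \tag{12}$$
The error includes the remaining coordinate when $n$ is odd.

Below, estimates involving only $S_0$ hold w.h.p., and we apply this construction to the realizations that satisfy them.

### D.3 The Case $\zeta\to0$

By (10), $\rho\to0$, so $s\ge2$. Take $M=E_0$, for which $m_p=r_p/a_*-1$.

Put $\theta=n\sigma^2$. We have $\|S\|=O_P(\sqrt{n\epsilon})$ and $n\epsilon\le\theta+\theta^2$. Since $|r_p|\le1$ and $|r_p-1|\le|\omega_p|$,
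$$\|E_0\|\le\theta+\|S\|=O_P(\theta+\sqrt\theta).$$
Together with Lemma D.1, this gives $\|E_0\|^2\log n=o_P(\|E_0\|_F^2)$. Consequently,
$$F:=\sum_p|m_p|^2=(\tfrac12-o_P(1))\|E_0\|_F^2\ge(\tfrac12-o_P(1))n^2\sigma^2.$$

In $\mathbb R^k$, let $d=(e_2-e_1)/\sqrt2$ and $y=(e_3+\dots+e_k)/\sqrt{s-1}$. Choose $t>0$ and $C_p$ by
$$t^2F=\frac L{1+\kappa/2},\qquad C_p=t(\bar m_p\,yd^T+m_p\,dy^T).$$
Then $\max_p\|C_p\|=o_P(1)$ and $\sum_p\|C_p\|_F^2=O(\log n)$. Because $d$ and $y$ have disjoint supports,
$$\phi(C_{p,J})=-\log\big(1-t^2|m_p|^2\|d_J\|^2\|y_J\|^2\big).$$
The product of two numbers in $[0,1]$ is at most any weighted average of them. Hence
$$\|d_J\|^2\|y_J\|^2\le\frac{2\|d_J\|^2+(s-1)\|y_J\|^2}k=\frac{|J|}k.$$
Thus (11) holds.

By (12), $d^T\mathcal My=(1+o_P(1))\,2tF$ under $\nu$. The covering argument and Lemma D.2 now give $k$ distinct indices such that, after placing $d$ and $y$ on them,
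$$d^TRy/a_*=d^TEy\ge(1-o_P(1))\,\sigma\sqrt{2L/(1+\kappa/2)}.$$
Lemma D.1 also gives $|d^TRe_l|/a_*\le1/\sqrt2+o_P(1)$, uniformly over all index choices. By (10), Lemma C.1 applies w.h.p. ∎

### D.4 The Case $\zeta\to\zeta_0\in(0,\infty)$

Increase $\rho$ as far as (9) and $\rho\le s^{-1/2}$ allow. This only shrinks the signal class, and it keeps $\rho$ bounded away from zero.

**Spectral sums.** Here $\sigma\to0$ and $n\sigma^2\to\infty$. By (3) and Lemma 3.2,
$$n\sigma^2R_{11}\overset d=\frac{n(\sigma\Lambda)^2}{\Lambda^2+\|g\|^2}\to1$$
in probability. The convergence also holds in $L^1$, since the upper bound $n(\sigma\Lambda)^2/\|g\|^2$ is bounded in $L^2$. Averaging the diagonal gives $\sigma^2\operatorname{tr}R\to1$ in $L^1$.

For $1\le t\le\sqrt2$, the matrix $S/t$ has squared noise level $(1+o(1))\sigma^2/t$. The same argument gives $\sigma^2\operatorname{tr}(tI+S)^{-1}\to1$ in $L^1$, uniformly in $t$. Therefore
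$$\tau:=2\sum_p|r_p|^2=(1+o_P(1))\sigma^{-2},$$
which has order $\log n$. Moreover, by (9),
$$\sum_p\log(1+h^2|r_p|^2)\le\int_1^q\operatorname{tr}(tI+S)^{-1}dt=\frac{q-1+o_P(1)}{\sigma^2}\le\Big(\frac k{1+\kappa}+o_P(1)\Big)\log n. \tag{13}$$

**The change of measure.** In $\mathbb R^k$, set
$$x=\rho e_1+\sqrt{\frac{1-\rho^2}{s-1}}\,(e_3+\dots+e_k),\qquad d=\frac{e_2-e_1}{\sqrt2},\qquad y=qx+hd.$$
The second term of $x$ is absent when $s=1$. The vectors $d,y$ are orthonormal, and $y_1=y_2=h/\sqrt2$.

Put $u_p=h^2|r_p|^2$ and $b_p=u_p/(1+u_p)$, and define
$$C_p=b_p(yy^T-dd^T)+\frac h{1+u_p}(\bar r_p\,yd^T+r_p\,dy^T). \tag{14}$$
Its nonzero eigenvalues are $\pm\sqrt{b_p}$, and $b_p\le1/2$. Section D.5 proves that
$$\phi(C_{p,J})\le\frac{|J|}k\log(1+u_p)\qquad\text{for every }J. \tag{15}$$

Use the covariances $I+(1+\iota)C_p$, for a small fixed $\iota\in(0,1/10]$. Scaling by $1+\iota$ changes each $\phi(C_{p,J})$ by $O(\iota b_p)$, and $\sum_pb_p=O(\log n)$. Equations (13) and (15) thus give (11) when $\iota$ is small enough.

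**The resulting failure.** Apply (12) with $M=R_0$, and let $\bar z$ be the leading term of $\mathcal Mx$ at $\iota=0$. It lies in the span of $d$ and $y$. Also,
$$x^T(I+C_p)d=\frac{h(\bar r_p-1)}{q(1+u_p)},\qquad\operatorname{Re}\big(r_p(\bar r_p-1)\big)=0.$$
Hence $d^T\bar z=0$ and $\bar z=\beta y$. Since $I+C_p\succeq I/4$, we have $\beta=q\,x^T\bar z\ge\tau/4$.

For $\iota>0$, the leading term becomes $(1+\iota)\beta y-\iota\tau x$. Its first coordinate is at least $\tau\rho(1/8-\iota)>0$. Its second coordinate exceeds the first by $\iota\tau\rho$. Since $\|R_0\|_F^2=\operatorname{tr}R=O_P(\log n)$, the event
$$(\mathcal Mx)_2-|(\mathcal Mx)_1|\ge\iota\tau\rho/2$$
has $\nu$-probability tending to one. Some tuple therefore realizes it w.h.p.

Lemma D.2 and the bound $\max_{i,j}|\gamma_i^T\gamma_j/n-\delta_{ij}|=o_P(1)$ show that $\mathcal M/(na_*)$ is within $o_P(1)$ of the corresponding block of $R/a_*$. Finally, $\tau/(na_*)\to1$ in probability, and $\iota\rho$ is bounded away from zero.

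Placing $x$ on the selected indices gives a member of $\mathcal X_{s,\rho}$ whose image has an inactive coordinate larger in magnitude than an active one. It remains only to prove (15).

### D.5 Proof of the Marginal Inequality (15)

Drop the index $p$ and put $H=h^2$. Since $\rho^2\le1/s$,
$$H\le\frac1{2s-1},\qquad b\le\frac H{1+H}\le\frac1{2s},\qquad b\le\log(1+u).$$
Let $\psi(t)=t-\log(1+t)$. This function is convex, and for $0\le t<1$,
$$\psi(t)\le\frac{t^2}2\le\psi(-t)\le\frac{t^2}{2(1-t)}.$$
In particular, $\psi(\pm b)\le bH/2$.

Let $\Delta$ be the Gram determinant of $(d_J,y_J)$. From (14) and $\operatorname{Re}r=|r|^2$,
$$\operatorname{tr}C_J=bT,\qquad\det(I+C_J)=1+b(T-\Delta),$$
where $T=\|y_J\|^2-\|d_J\|^2+2d_J^Ty_J/h$. With $\alpha=T-\Delta$, this gives
$$\phi(C_J)=b\Delta+\psi(b\alpha).$$

Suppose $J$ contains $m$ of the indices $3,\dots,k$. Put $w=m(1-H)/(s-1)$, with $w=0$ when $s=1$. Direct substitution gives the following values.

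| $J\cap\{1,2\}$ | $\Delta$ | $\alpha$ |
|---|---|---|
| $\emptyset$ | $0$ | $w$ |
| $\{1\}$ | $w/2$ | $(H+w-3)/2$ |
| $\{2\}$ | $w/2$ | $(H+w+1)/2$ |
| $\{1,2\}$ | $H+w$ | $-1$ |

In each row, $\phi(C_J)$ is convex in $m$, while the right side of (15) is affine in $m$. It suffices to check $m=0$ and $m=s-1$.

The empty and full sets give equality. In the two middle rows with $m=s-1$, we have $|\alpha|=1$, and so
$$\phi(C_J)\le\frac{b(1-H)}2+\frac{bH}2\le\frac{sb}{s+1}.$$
This finishes the case $s=1$. For $s\ge2$, four endpoints remain.

- For $J=\{3,\dots,k\}$ or $J=\{2\}$, we have $\Delta=0$ and $0\le\alpha\le1$. Thus $\phi(C_J)\le b^2/2\le b/(s+1)$.
- For $J=\{1,2\}$, we have $\phi(C_J)\le3bH/2\le3b/(4s-2)\le2b/(s+1)$.
- For $J=\{1\}$, apply the bound on $\psi(-t)$ with $t=b(3-H)/2$, and use $b\le H/(1+H)$. This gives
$$\phi(C_J)\le b\,\frac{H(3-H)^2}{4(2-H+H^2)}\le b\,\frac{2H}{1+3H}\le\frac b{s+1}.$$
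The middle inequality is equivalent to $(1-H)(1-3H)(7-H)\ge0$, which holds because $H\le1/3$.

Since $b\le\log(1+u)$, each of these bounds implies (15). This completes the proof of Theorem 3.5. ∎
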